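# Smoothness Analysis of EntropySGD without Hessian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss function of adversarial training need not have a Lipschitz continuous gradient. Kanai et al. proved that EntropySGD removes this defect on bounded sets for every non-negative loss, with a Lipschitz constant controlled by the covariance matrix of a Gibbs density. Their proof, like the shorter proofs known to us, computes a Hessian matrix by differentiating twice under the integral sign. We give a proof that computes no Hessian matrix and never exchanges a limit with an integral. The log-ratio of two Gibbs densities is affine, and it vanishes at a point between their means. Centering at this point yields both the gradient formula and the Lipschitz bound from Jensen's inequality and $|\tanh t|\le|t|$. The proof is self-contained and gives the full theorem with a slightly smaller constant.

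## 1 Introduction

Adversarial training makes a model robust by minimizing its worst-case loss over small perturbations of the data [2]. This maximization can destroy the Lipschitz continuity of the gradient [3], on which the usual guarantees for gradient methods rely. Kanai et al. [1] have studied where this happens and how to repair it. Two of their three theorems describe where the adversarial loss of a linear classifier is smooth. The third, which is our main subject, holds for arbitrary models: EntropySGD [4] turns any non-negative loss into an objective that is smooth on bounded sets.

However, the known proofs of this theorem take a detour. The conclusion compares gradients at two parameters, whereas the proofs construct a second derivative everywhere and then integrate it back. Each differentiation passes through an integral over the whole parameter space and needs a justification.

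In this paper, we compare the two parameters directly. First, we bound the mean and covariance of the Gibbs density by one inequality. Next, we locate a point between two Gibbs means at which the two densities agree. This point gives exact formulas for the increments of the objective and of the mean, and the theorem follows by adding increments along a segment. Finally, we include a short proof of the two results on linear classifiers, so that all three theorems of [1] are covered.

## 2 Preliminaries

### 2.1 Smoothness

We write $\|\cdot\|$ for the Euclidean norm, $\sigma_1(\cdot)$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The segment joining $a$ and $b$ is $[a,b]$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For $A\succeq0$, we have $\sigma_1(A)\le\|A\|_F\le\operatorname{tr}A$.

**Definition 1.** A differentiable function $f$ is *$C$-smooth* on $\Theta$ if $\|\nabla f(\theta_1)-\nabla f(\theta_2)\|\le C\|\theta_1-\theta_2\|$ for all $\theta_1,\theta_2\in\Theta$.

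### 2.2 EntropySGD

Throughout, $\gamma>0$ and $L:\mathbb R^m\to[0,\infty)$ is measurable. EntropySGD minimizes $-F$, where $F$ and the Gibbs density $p_\theta$ are

$$
F(\theta)=\log\int e^{-L(u)-\frac\gamma2\|u-\theta\|^2}du,\qquad
p_\theta(u)=e^{-F(\theta)-L(u)-\frac\gamma2\|u-\theta\|^2}. \tag{1}
$$

The integral is positive and finite because $0<e^{-L}\le1$. As in [1], the inverse temperature $\beta$ is one; other values amount to replacing $(L,\gamma)$ by $(\beta L,\beta\gamma)$. Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and covariance matrix of $p_\theta$. The result to be reproved is the following:

**Proposition 1** ([1, Theorem 3]). *We have $\|\Sigma_\theta\|_F<\infty$ for every $\theta\in\mathbb R^m$, and*

$$
\|\nabla F(\theta_1)-\nabla F(\theta_2)\|\le\Big(\gamma+\gamma^2\sup_\theta\|\Sigma_\theta\|_F\Big)\|\theta_1-\theta_2\|. \tag{2}
$$

*Moreover, $\nabla F$ is Lipschitz continuous on every bounded set.*

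### 2.3 Related work

Chaudhari et al. [4] have studied the smoothness of $F$ when $L$ is already smooth, and Chaudhari et al. [5] have related $F$ to a viscous Hamilton–Jacobi equation. For general $L$, the standard tools are

$$
\nabla F(\theta)=\gamma(\mu_\theta-\theta),\qquad \nabla^2F(\theta)=\gamma^2\Sigma_\theta-\gamma I. \tag{3}
$$

These are the first two cumulant identities of an exponential family. In estimation theory, they are known as Tweedie's formula [6] and the Hatsell–Nolte identity [7]. Dytso et al. [8] have obtained the latter from a general derivative identity, and Atalik et al. [9, Appendix A] have written out both derivations with the Leibniz rule. More recently, Naldi et al. [10, Theorem 2.2] have derived the Hessian identity for the soft Moreau envelope, which is $-F$ up to normalization. Brigati and Pedrotti [11] have used it to obtain global bounds for Lipschitz perturbations of convex potentials. The simplest earlier proof of Proposition 1 that we know goes through Eq. (3).

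The ingredients of our proof are classical. Replacing derivatives by differences to avoid regularity conditions is the idea of the Chapman–Robbins bound [12]. The weight $w$ in our proof is the logarithmic mean [13], which also replaces the chain rule in the work of Maas [14]. Related inequalities between means, variances, and symmetric divergences appear in [15]. Our contribution is to combine these ideas at a crossing point of the two densities. We have not seen this proof elsewhere, and it relies on none of the results cited above.

## 3 Smoothness of EntropySGD

The proof in [1] differentiates $\mu_\theta$ entry by entry to reach Eq. (3). It then shows that the entries of $\Sigma_\theta$ are finite by splitting each moment integral according to the sign of its integrand. The exchanges of derivative and integral, and the uniformity of the moment bounds on bounded sets, are left implicit.

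That proof can be streamlined. One dominates the first and second derivatives of the integrand in Eq. (1) locally uniformly in $\theta$, applies the Leibniz rule twice, and uses the quotient rule to get Eq. (3). A local bound on the Hessian and the mean value inequality then finish the argument. We show that the Hessian can be skipped altogether.

### 3.1 Comparison of two Gibbs densities

Non-negativity of the loss enters through the following bound:

**Lemma 1.** *For every $R>0$, there is $K_R<\infty$ such that $\operatorname{tr}\Sigma_\theta+\|\mu_\theta-\theta\|^2\le K_R$ whenever $\|\theta\|\le R$.*

Next, take two parameters $a$ and $b$. The loss cancels in the ratio $p_a/p_b$, and thus $r=\log(p_a/p_b)$ is affine, however irregular $L$ is. By Jensen's inequality, $r$ vanishes at some point $c$ between the two means. This point describes both increments that we need:

**Lemma 2.** *For $a,b\in\mathbb R^m$, let $s=\max\{\sigma_1(\Sigma_a),\sigma_1(\Sigma_b)\}$. There are a point $c\in[\mu_a,\mu_b]$ and a symmetric matrix $M$ such that*

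$$
F(a)-F(b)=\gamma\Big(c-\frac{a+b}2\Big)^{T}(a-b), \tag{4}
$$

$$
\mu_a-\mu_b=\gamma M(a-b),\qquad 0\preceq M\preceq\big(s+\|\mu_a-\mu_b\|^2\big)I. \tag{5}
$$

Equation (4) is just $r(c)=0$. Equation (5) comes from integrating $u-c$ against $p_a-p_b=\tanh(r/2)(p_a+p_b)$.

### 3.2 Lipschitz continuity of the gradient

By Lemma 1 and Eq. (5), the mean is Lipschitz continuous on bounded sets. Equation (4) then identifies the gradient of $F$. The term $\|\mu_a-\mu_b\|^2$ in Eq. (5) becomes negligible on short segments, which leads to the main theorem:

**Theorem 1.** *The function $F$ is differentiable with $\nabla F(\theta)=\gamma(\mu_\theta-\theta)$, and $\|\Sigma_\theta\|_F$ is bounded on bounded sets. For all $\theta_1,\theta_2\in\mathbb R^m$,*

$$
\|\nabla F(\theta_1)-\nabla F(\theta_2)\|\le\max\{\gamma,\ \gamma^2S-\gamma\}\,\|\theta_1-\theta_2\|,
\qquad S=\sup_{\theta\in[\theta_1,\theta_2]}\sigma_1(\Sigma_\theta). \tag{6}
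$$

*In particular, $\nabla F$ is Lipschitz continuous on every bounded set.*

Since $\max\{\gamma,\gamma^2S-\gamma\}\le\gamma+\gamma^2S$ and $\sigma_1(\Sigma_\theta)\le\|\Sigma_\theta\|_F$, Theorem 1 contains every assertion of Proposition 1. The supremum in Eq. (2) may be taken over $\mathbb R^m$ or over any convex set containing $\theta_1$ and $\theta_2$. The complete proof is in Appendix A, and Table 1 compares it with the earlier ones.

**Table 1:** Steps in the proofs of Proposition 1.

| | Kanai et al. [1] | Streamlined Hessian proof | This paper |
|---|---|---|---|
| Integrability | four sign-split integrals | majorants for two orders of derivatives | one second moment |
| Derivatives taken under an integral | two | two | none |
| Hessian | entry by entry | quotient rule | not used |
| Passage to two parameters | mean value inequality | mean value inequality | triangle inequality over $n$ pieces |

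### 3.3 Limitations of the analysis

Compared with [1], our proof saves both length and tools. Compared with the streamlined proof, it saves tools rather than lines, since that proof is also short once the Leibniz rule and its hypotheses are taken for granted. The constant in Eq. (6) can also be read from Eq. (3), so we do not claim it as new.

The supremum along the segment cannot be replaced by the values at its endpoints. Let $m=\gamma=1$ and $e^{-L(u)}=\frac12\big(e^{-(u-2A)^2/2}+e^{-(u+2A)^2/2}\big)$. Then $p_\theta$ is a mixture of $\mathcal N(\theta/2\pm A,1/2)$ with weights proportional to $e^{\pm A\theta}$, and

$$
F'(\theta)=A\tanh(A\theta)-\frac\theta2,\qquad \Sigma_\theta=\frac12+\frac{A^2}{\cosh^2(A\theta)}.
$$

As $A\to\infty$, we have $\Sigma_{\pm1}\to1/2$ but $F'(1)-F'(-1)\to\infty$. Thus, every proof must involve intermediate parameters, as ours does through subdivision.

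## 4 Binary linear classification

We turn to the other two theorems of [1]. For data $(x_n,y_n)\in\mathbb R^d\times\{-1,1\}$, let

$$
\ell(x,y,\theta)=\log\big(1+e^{-y\theta^Tx}\big),\qquad
L_\varepsilon(\theta)=\frac1N\sum_{n=1}^N\max_{\|\delta\|_p\le\varepsilon}\ell(x_n+\delta,y_n,\theta).
$$

We need the following part of the standing assumption of [1, 3]:

**Assumption 1.** For the parameters and perturbed inputs under consideration, $\nabla_\theta\ell$ is $C_{\theta\theta}$-Lipschitz in $\theta$ and $C_{\theta x}$-Lipschitz in $x$.

**Theorem 2** ([1, Theorems 1 and 2]). *Suppose that Assumption 1 holds. If $p=2$, then $L_\varepsilon$ is $(C_{\theta\theta}+\varepsilon C_{\theta x}/\theta_{\min})$-smooth on any set where $\|\theta\|\ge\theta_{\min}>0$. If $p=\infty$, then $L_\varepsilon$ is $C_{\theta\theta}$-smooth on any set where each coordinate of $\theta$ has a fixed nonzero sign.*

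Our proof keeps the splitting of the gradient difference from [1, 3] and uses the well-known closed form of the adversarial loss (see [16] for $p=\infty$). A standard inequality for unit vectors replaces the Jacobian computation of [1].

## 5 Conclusion

We proved the smoothing theorem for EntropySGD by comparing two Gibbs densities at a point where they agree. The argument uses one second-moment bound and two elementary inequalities. It applies to every measurable non-negative loss, including non-smooth adversarial losses.

## A Proofs

**Proof of Lemma 1.** For $\|\theta\|\le R$, use $L\ge0$ in the numerator of $p_\theta$ and $\|u-\theta\|\le\|u\|+R$ in its normalizing constant:

$$
\int\|u-\theta\|^2p_\theta(u)\,du\le\frac{\int\|u\|^2e^{-\frac\gamma2\|u\|^2}du}{\int e^{-L(u)-\frac\gamma2(\|u\|+R)^2}du}=:K_R<\infty.
$$

Hence $\mu_\theta$ and $\Sigma_\theta$ exist, and the left side equals $\operatorname{tr}\Sigma_\theta+\|\mu_\theta-\theta\|^2$. ∎

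**Proof of Lemma 2.** By Eq. (1),

$$
r(u):=\log\frac{p_a(u)}{p_b(u)}=\gamma\Big(u-\frac{a+b}2\Big)^T(a-b)-F(a)+F(b)
$$

is affine. Jensen's inequality gives $e^{r(\mu_b)}\le\int e^rp_b\,du=1$ and $e^{-r(\mu_a)}\le\int e^{-r}p_a\,du=1$. Thus $r(\mu_b)\le0\le r(\mu_a)$, and $r(c)=0$ for some $c\in[\mu_a,\mu_b]$. This is Eq. (4), and it also gives $r(u)=\gamma(u-c)^T(a-b)$.

Since $0\le(\tanh t)/t\le1$ for $t\ne0$, we can write

$$
p_a-p_b=\tanh(r/2)\,(p_a+p_b)=rw,\qquad 0\le w\le\frac{p_a+p_b}2,
$$

where we take $w=p_a$ if $r=0$. Therefore,

$$
\mu_a-\mu_b=\int(u-c)(p_a-p_b)\,du=\gamma M(a-b),\qquad M:=\int(u-c)(u-c)^Tw\,du.
$$

The bounds on $w$ and $c\in[\mu_a,\mu_b]$ give

$$
0\preceq M\preceq\frac12\sum_{\theta=a,b}\Big(\Sigma_\theta+(\mu_\theta-c)(\mu_\theta-c)^T\Big)\preceq\big(s+\|\mu_a-\mu_b\|^2\big)I. \qquad ∎
$$

**Proof of Theorem 1.** Let $B=\{\theta:\|\theta\|<R\}$ be any ball containing $\theta_1$ and $\theta_2$. By Lemma 1, $\mu_\theta$ is bounded on $B$ and $\|\Sigma_\theta\|_F\le K_R$ there. Equation (5) then gives a constant $C$ such that $\|\mu_a-\mu_b\|\le C\|a-b\|$ for all $a,b\in B$.

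In particular, $\|c-\mu_b\|\le C\|a-b\|$, so Eq. (4) reads

$$
F(a)-F(b)=\gamma(\mu_b-b)^T(a-b)+O(\|a-b\|^2).
$$

Thus $F$ is differentiable with $\nabla F(b)=\gamma(\mu_b-b)$, and Eq. (5) yields

$$
\nabla F(a)-\nabla F(b)=(\gamma^2M-\gamma I)(a-b). \tag{7}
$$

Cut $[\theta_1,\theta_2]$ into $n$ equal pieces and put $\eta_n=(\gamma C\|\theta_1-\theta_2\|/n)^2$. For each piece $[a,b]$, Eq. (5) places the eigenvalues of the symmetric matrix $\gamma^2M-\gamma I$ in $[-\gamma,\ \gamma^2S-\gamma+\eta_n]$. Summing Eq. (7) over the pieces, we obtain

$$
\|\nabla F(\theta_1)-\nabla F(\theta_2)\|\le\big(\max\{\gamma,\gamma^2S-\gamma\}+\eta_n\big)\|\theta_1-\theta_2\|.
$$

Letting $n\to\infty$ proves Eq. (6). Since $S\le K_R$, one Lipschitz constant serves all pairs in $B$. ∎

**Proof of Theorem 2.** Put $q=2$ and $v(\theta)=\theta/\|\theta\|$ if $p=2$. Put $q=1$ and $v(\theta)=\operatorname{sign}(\theta)$ if $p=\infty$. On the sets in question, $v(\theta)=\nabla\|\theta\|_q$ and $\theta^Tv(\theta)=\|\theta\|_q$.

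By Hölder's inequality, the $n$-th maximum in $L_\varepsilon$ is attained at the input $x_n'=x_n-\varepsilon y_nv(\theta)$ and equals $\log(1+e^{-y_n\theta^Tx_n+\varepsilon\|\theta\|_q})$. By the chain rule, the gradient of this expression is $(\nabla_\theta\ell)(x_n',y_n,\theta)$. Assumption 1 and averaging over $n$ give

$$
\|\nabla L_\varepsilon(\theta_1)-\nabla L_\varepsilon(\theta_2)\|\le C_{\theta\theta}\|\theta_1-\theta_2\|+\varepsilon C_{\theta x}\|v(\theta_1)-v(\theta_2)\|.
$$

If $p=\infty$, the last term is zero. If $p=2$, then

$$
\|\theta_1\|\|\theta_2\|\,\|v(\theta_1)-v(\theta_2)\|^2=2\|\theta_1\|\|\theta_2\|-2\theta_1^T\theta_2\le\|\theta_1-\theta_2\|^2,
$$

and thus $\|v(\theta_1)-v(\theta_2)\|\le\|\theta_1-\theta_2\|/\theta_{\min}$. ∎
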